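# The price of time dependence for centred random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goehry bounded the mean squared error of centred random forests for stationary β-mixing data with independent errors, and concluded that stronger dependence calls for shallower trees. We determine the worst-case error up to logarithmic factors. We assume uniform covariates, a bounded Lipschitz regression function, mixing coefficients $\beta_k\le k^{-r}$ and i.i.d. errors with $q\ge2$ moments. The result covers every number of leaves $\tau\le n$ outside a logarithmic window around $n^{r/(1+r)}$, across which the cost of dependence jumps.

If the errors are independent of the covariate process, the i.i.d. exponent holds for all $r\ge1$ and, with at least two relevant variables, for no smaller $r$. If past errors may influence future covariates, a floor $n^{-(1+r)(1-2/q)}$ appears at every depth, and the published rates, stated for $q=2$, fail even under exponential mixing. If the errors are only conditionally centred, there is a range of $(r,q)$ in which the optimal trees become deeper as the dependence grows. We also show that Breiman's forest can be inconsistent with i.i.d. Gaussian errors and $\beta_k=O(1/\log k)$.

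**Mathematics Subject Classification.** 62M10, 62G08.

*Keywords and phrases:* Random forests, β-mixing, regressogram, lower bounds.

## 1. Introduction

Breiman's random forests [4] average many randomised regression trees. They are often trained on time series as if the observations were independent, and this paper asks how much that can cost.

We observe $n$ consecutive terms of a stationary sequence $(X_t,Y_t)\in[0,1)^d\times\mathbb R$ with
$$Y_t=f(X_t)+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0. \tag{1.1}$$
The risk of an estimator $\hat f_n$ is $\mathbb E[\hat f_n(X)-f(X)]^2$, where $X$ is distributed as $X_1$ and independent of the sample.

We consider two forests. The first is Breiman's random forest-random input (RF-RI), which Scornet, Biau and Vert [13] proved consistent for i.i.d. additive models. The second is the centred forest, proposed in [5] and analysed by Biau [3]. Suppose that the data are i.i.d., that $f$ is Lipschitz and depends on $S$ variables, and that the splits concentrate on these variables. Klusowski [12] showed that the rate of the centred forest is then $n^{-\rho}$, up to logarithmic factors, where
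$$\rho=\frac{\kappa}{1+\kappa},\qquad \kappa=-2\log_2\Big(1-\frac1{2S}\Big). \tag{1.2}$$

Goehry [11] studied both forests for β-mixing data with independent errors. When $\beta_k=O(k^{-r})$, his rate for the centred forest tends to zero only if $r>1+\frac43S\log2$, and it approaches Biau's rate only as $r\to\infty$. From his upper bounds he inferred that trees should be shallower when the dependence is stronger.

Other consistency results cover nonlinear autoregressions with light-tailed errors [7] and exponentially mixing series [17]. Beyond forests, Baraud, Comte and Viennet [1] bounded the risk of penalised least squares under mixing and moment conditions. Dedecker and Merlevède [9] showed that histogram density estimators keep their i.i.d. rate when the mixing coefficients are summable. Deb and Mukherjee [8] obtained i.i.d. rates for complex function classes under long-range dependence. We know of no lower bound that identifies the effect of the mixing rate on a forest.

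We prove matching upper and lower bounds for the centred forest. The answer depends on a point that independence of the errors leaves open, namely how $\epsilon_t$ is related to the covariates at *other* times. If there is no such relation, the rates of [11] can be greatly improved. If there is one, they can fail, and the conclusion about depth can be reversed.

Sections 2 and 3 describe the forests and the classes of processes. Section 4 gives a limit on possible extensions of the RF-RI theorem of [11], and Section 5 contains the main results. The proofs are in the appendices.

## 2. Models

A tree predicts at $x$ the mean response in the cell containing $x$, and predicts $0$ if that cell is empty. As in [3, 11, 12], $\hat f_n$ denotes the infinite forest, which is the expectation of the tree over its randomisation.

### 2.1. Random forest - random input

Each tree uses $\alpha_n$ observations drawn without replacement. At each node it draws $m_{try}$ coordinates and makes the cut along one of them that minimises the residual sum of squares. It stops at $\tau_n$ leaves, or when no cell can be cut. Cuts lie midway between consecutive distinct values, and a cell whose inputs all coincide is not cut.

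### 2.2. Centred forest

Each cell is halved along a random coordinate, equal to $j$ with probability $p_j$, down to depth $D$. We write
$$\tau=2^D\in[2,n],\qquad m=n/\tau$$
for the number of leaves and the mean number of observations per leaf.

The numbers $K=(K_1,\dots,K_d)$ of cuts along each coordinate on the path to a given point are multinomial. Hence $\hat f_n=\mathbb E_K\hat f_{n,K}$, where $\hat f_{n,k}$ is the regressogram on the regular grid whose $\tau$ cells have sides $2^{-k_1},\dots,2^{-k_d}$.

For a nonempty set $\mathcal S$ of $S$ relevant variables, define $\kappa$ by
$$\tau^{-\kappa/2}=\max_{j\in\mathcal S}\mathbb E\,2^{-K_j}=\max_{j\in\mathcal S}\,(1-p_j/2)^D. \tag{2.1}$$
This agrees with (1.2) when $p_j=1/S$ on $\mathcal S$.

## 3. Statistical framework

**Definition 3.1.** For a stationary process $W_t=(X_t,\epsilon_t)$, the coefficient $\beta_k$ is the total variation distance between the joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge k}$ and the product of their laws.

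The process $(X_t,Y_t)$ has the same coefficients. We fix $r>0$ and $q\in[2,\infty)$ and use the following hypotheses.

- **H1:** $(W_t)$ is strictly stationary, $X_t$ is uniform on $[0,1)^d$, and $\beta_k\le k^{-r}$ for all $k\ge1$.
- **H2:** the errors are i.i.d. and centred, with $\mathbb E|\epsilon_t|^q\le1$.
- **H3:** $f$ is bounded by $1$, is $1$-Lipschitz, and depends only on the variables in $\mathcal S$.

**Definition 3.2.** We distinguish three increasing classes of processes.

1. *Exogenous:* the sequences $(X_t)$ and $(\epsilon_t)$ are independent.
2. *Causal:* each $\epsilon_t$ is independent of $\big((X_v)_{v\le t},(\epsilon_v)_{v<t}\big)$.
3. *General:* $\mathbb E[\epsilon_t\mid X_t]=0$.

The hypotheses of [11, Section 5] describe the general class with $q=2$. Autoregressions, which motivate those hypotheses, have the causal structure.

Let $R_{\rm exo}(n,\tau)$, $R_{\rm cau}(n,\tau)$ and $R_{\rm gen}(n,\tau)$ be the suprema of the risk of the centred forest over each class, under H1–H3. Put
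$$\theta=1-\frac2q,\qquad s=(1+r)\theta,\qquad \tau^*=n^{r/(1+r)}.$$
Throughout, $n\ge3$. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ for a constant $C$ depending only on $d,r,q$, and $a\approx b$ if $a\lesssim b\lesssim a$.

## 4. Result for the RF-RI

Theorem 4.1 of [11] states that the RF-RI is consistent for additive models with uniform covariates and i.i.d. Gaussian errors, each independent of the current covariate. For $\alpha_n=n$ and slowly growing $\tau_n$, its conditions hold when $\beta_k=O((\log k)^{-14})$, with block length $n/(\log n)^{9.5}$. Some logarithmic rate of this kind is necessary.

**Theorem 4.1.** *Let $c\in(0,1]$. There is a stationary process with $f=0$, uniform $X_t$, i.i.d. $\mathcal N(0,1)$ errors, $\epsilon_t$ independent of $X_t$ for each $t$, and $\beta_k=O(1/\log k)$, on which the RF-RI satisfies*
$$\limsup_{n\to\infty}\mathbb E[\hat f_n(X)-f(X)]^2>0$$
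*for every choice of $n^c\le\alpha_n\le n$, $\tau_n\ge2$ and $m_{try}$.*

## 5. Results on the centred forest

### 5.1. Convergence rates

Call the trees *shallow* if $\tau\le\tau^*/(\log n)^4$ and *deep* if $\tau\ge\tau^*$.

**Theorem 5.1.** *Under H1–H3, for shallow or deep trees and for each of the three classes,*
$$R(n,\tau)\approx\tau^{-\kappa}+\frac1m+\Delta,$$
*where $\Delta$ is given by the following table.*

| Class | Shallow trees | Deep trees |
|---|---|---|
| Exogenous | $n^{-r}$ | $m^{-r}$ |
| Causal | $n^{-r}+n^{-s}$ | $m^{-r}+n^{-s}$ |
| General | $m^{-r}+m^{2/q}n^{-r}+mn^{-s}$ | $m^{1-s}$ |

*The lower bound with the shallow column and the upper bound with the deep column hold for every $\tau\in[2,n]$. The former holds even if $\epsilon_t$ is required to be independent of $X_t$.*

The first two terms are the i.i.d. risk, so $\Delta$ is the price of dependence. It can make the risk jump by a power of $n$ near $\tau^*$. For example, take the exogenous class with $d=S=1$ and $r=1/2$. The risk rises from about $n^{-1/2}$ to about $n^{-1/3}$ while $\tau$ changes by a logarithmic factor.

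The proof uses the law of $K$ only through (2.1). The theorem therefore also holds for the regressogram on dyadic cubes, with $\kappa=2/d$.

We now optimise the depth. Write $R^*=\min_\tau R(n,\tau)$.

**Corollary 5.2.** *Assume H1–H3 and $p_j=1/S$ for $j\in\mathcal S$.*

1. *$R^*_{\rm exo}\approx n^{-\rho(r)}$, where*
$$\rho(r)=\min\Big\{\rho,\frac{\kappa r}{\kappa+r}\Big\}\ \text{ if }S\ge2,\qquad \rho(r)=\min\Big\{\frac23,\,r\Big\}\ \text{ if }S=1.$$
2. *$R^*_{\rm cau}\approx n^{-\min\{\rho(r),\,s\}}$.*
3. *$R^*_{\rm gen}$ tends to zero at a polynomial rate if and only if $\theta>\max\{(1+r)^{-2},\,1-r-r^2\}$.*
4. *If $S\ge2$ and $2/(1+r)<s<2\rho$, then $R^*_{\rm gen}\approx n^{-s/2}$, and every minimiser satisfies $\tau\approx n^{1-s/2}$.*

For $S=2$ and $r=4$, the rate in [11] is about $n^{-0.06}$. Part 1 gives about $n^{-0.45}$ in the exogenous class, and this exponent holds for all $r\ge1$ with the same depth as for i.i.d. data.

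In part 4, the optimal $\tau$ is polynomially larger than its i.i.d. value $n^{1-\rho}$, and it increases as $r$ decreases. Take $S=2$ and $q=5/2$. As $r$ falls from $3.5$ to $2.2$, the optimal number of leaves rises from $n^{0.55}$ to $n^{0.68}$. The reason is that a dependent design can leave a large error alone in its cell, and small cells limit the volume on which that error is predicted.

### 5.2. Errors with finite variance only

The least favourable processes in Theorem 5.1 depend on $n$ and $\tau$. For $q=2$, a single process with arbitrarily fast mixing rules out every polynomial rate.

**Theorem 5.3.** *Let $(b_k)$ be any nonincreasing sequence in $(0,1]$. There is a stationary causal process with $f=0$, uniform $X_t$, i.i.d. centred errors of variance in $(0,1]$ and $\beta_k\le b_k$, such that*
$$\mathbb E[\hat f_n(X)-f(X)]^2\ge c_d(\log n)^{-2d-1}$$
*for all $n$, all $\tau\in[2,n]$ and all $(p_j)$, where $c_d>0$ depends only on $d$. If causality is replaced by independence of $\epsilon_t$ and $X_t$ for each $t$, the bound can be multiplied by $n/\tau$.*

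Taking $b_k=e^{-k}$ shows that Proposition 5.1, Theorem 5.3 and Corollary 5.4 of [11] do not hold under their stated hypotheses. The proof there treats $\epsilon_t^2$ as independent of the weight that the forest gives to observation $t$. This is valid in the exogenous class. In the causal class, the weight depends on later covariates, which may depend on $\epsilon_t$. The effect is related to the behaviour of sample means under adaptive sampling and stopping [14].

## 6. Conclusion

For centred forests with $S\ge2$ and exogenous errors, dependence calls for polynomially fewer leaves exactly when $r<1$. Feedback from the errors to the covariates adds a floor that no depth removes. In the general class, stronger dependence can call for more leaves.

These statements concern the worst-case mean squared error of the untruncated forest. The terms $n^{-s}$ and $mn^{-s}$, like the example of Theorem 4.1, come from rare samples with large predictions. We have not determined the logarithmic factors, the risk for $\tau^*/(\log n)^4<\tau<\tau^*$, or the exact mixing condition needed by the RF-RI.

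## Appendix A. Proofs

Given a grid, $A$ ranges over its cells and $A_t$ is the cell containing $X_t$. For an interval of integers $J$, put
$$N_A(J)=\sum_{t\in J}\mathbf 1_A(X_t),\qquad T_A(J)=\sum_{t\in J}\epsilon_t\mathbf 1_A(X_t).$$
We omit $J$ when $J=(0,n]$, and set $\bar\epsilon_A=T_A/N_A$ with $0/0=0$.

All our dependent examples come from one construction. It is a discrete form of the infinite-server model of long memory [6]. Holding a process still to test the sharpness of a mixing condition is also a classical device, see [10].

Attach i.i.d. marks $\xi_u=(L_u,\eta_u,\sigma_u,\zeta_u,V_u,V'_u)$ to the sites $u\in\mathbb Z$. The components are independent:

- $L_u$ is a nonnegative integer with $\mathbb EL\le1/10$;
- $\eta_u$ is Bernoulli with parameter $\phi$;
- $\sigma_u$ and $\zeta_u$ are symmetric signs;
- $V_u$ and $V'_u$ are uniform on the cube, unless stated otherwise.

Further independent components will be added when needed. In the *one-sided* construction, $u$ *covers* $t$ if $0<t-u\le L_u$. In the *two-sided* construction, it does so if $0<|t-u|\le L_u$. We use the one-sided version by default.

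Almost surely, finitely many sites cover $t$. If there are any, the *leader* $u(t)$ is the one with the largest $L_u$, ties going to the smallest $u$.

**Lemma A.1.** *Let $W_t$ be a fixed function of $\xi_t$ when $t$ is uncovered, and of $(\xi_t,\xi_{u(t)})$ when $t$ is covered. Then $(W_t)$ is stationary and $\beta_k\le4\,\mathbb E[L\mathbf 1_{L\ge k/2}]$.*

*Proof.* Stationarity is clear. Recompute $(W_t)_{t\le0}$ after resampling the marks at $u>k/2$. Separately, recompute $(W_t)_{t\ge k}$ after resampling the marks at $u\le k/2$. The two new sequences are independent and have the correct laws. They equal the original ones unless the old or new mark of a resampled site covers one of the times concerned. This has probability at most $4\sum_{j\ge k/2}\mathbb P(L\ge j)$. ∎

Put $c_0=2^{-r}/10$ and $\delta_\ell=c_0\ell^{-1-r}$. If $L=\ell$ with probability at most $\delta_\ell$ and $L=0$ otherwise, the lemma gives $\beta_k\le k^{-r}$ for all $k$.

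Union bounds give
$$\mathbb P(t\text{ is covered})\le2\,\mathbb EL,\qquad \mathbb P(\text{some }u\text{ with }L_u\ge n\text{ covers a time in }(0,n])\le3\,\mathbb EL. \tag{A.1}$$
Let $F$ be the event that all times in $(0,n]$ have the same leader $u$, with $L_u=2n$. Summing over $u\in(-n,0]$ and applying (A.1) to the other sites yields
$$\mathbb P(F)\ge n\,\mathbb P(L=2n)/2. \tag{A.2}$$
Finally, let $\tilde x=x+(\frac12,\dots,\frac12)$ modulo $1$.

### A.1. Proof of Theorem 4.1

For $j\ge1$ let $\ell_j=2^{2^j}$, $n_j=\ell_j/2$ and $\mathbb P(L=\ell_j)=2^{-j}/(10\ell_j)$, with the remaining mass at $0$. Include a standard Gaussian $\epsilon_t$ in the mark $\xi_t$. Define $\lambda_j$ by $\mathbb P(\epsilon_t>\lambda_j)=n_j^{-c}/2$.

If $t$ is uncovered, set $X_t=V_t$. If $t$ has leader $u$ with $L_u=\ell_j$, set $X_t=V'_u$ when $\epsilon_t>\lambda_j$, and $X_t=\tilde V'_u$ otherwise. Given all the $L_u$ and all the errors, $X_t$ is uniform. Lemma A.1 gives $\beta_k=O(1/\log k)$.

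Take $n=n_j$, and condition on $F$, on the leader $u$ and on $V'_u$. The errors remain i.i.d. Gaussian. The inputs take at most two values, and any cut separates them at distance $1/4$ from $V'_u$.

Let $\|x-V'_u\|_\infty<1/4$. With probability at least $1-e^{-1/2}>1/3$, the subsample of a tree contains an error above $\lambda_j$. The tree then predicts at least $\lambda_j$ at $x$. Otherwise it predicts the subsample mean, whose absolute value has expectation at most $1$. By Jensen's inequality and (A.2), for large $j$ the risk is at least
$$4^{-d}\,\frac{2^{-j}}{40}\Big(\frac{\lambda_j}3-1\Big)^2.$$
This is bounded away from zero, because $\lambda_j^2\sim2c\log n_j\sim 2^{j+1}c\log2$. ∎

### A.2. Lower bounds in Theorem 5.1 and proof of Theorem 5.3

**The term $\tau^{-\kappa}$.** This bound is due to Klusowski [12]; we include a short proof. Take i.i.d. data with errors independent of the covariates. Let $f(x)=x_j$, where $j$ attains the maximum in (2.1).

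In the orthonormal Rademacher system $(\chi_i)$ we have $x_j=\frac12+\sum_{i\ge1}2^{-i-1}\chi_i(x_j)$. The coefficient of $\chi_i$ in $f-\mathbb E\hat f_n$ is
$$2^{-i-1}\big(1-\mathbb P(N_A>0)\,\mathbb P(K_j\ge i)\big)\ge2^{-i-1}\,\mathbb P(K_j=i-1).$$
By the Bessel and Cauchy–Schwarz inequalities, the risk is at least $(\mathbb E2^{-K_j})^2/(16(D+1))\gtrsim\tau^{-\kappa}$.

**A reduction to one grid.** From now on $f=0$. We use the grid given by a most likely value of $K$, whose probability is $\omega\ge(D+1)^{-d}$. Then $\hat f_n=\sum_{t=1}^n\epsilon_t\varphi_t$, where the weights $\varphi_t$ depend only on the covariates and
$$\varphi_t(x)\ge\omega\,\mathbf 1_{A_t}(x)/N_{A_t}.$$
Suppose that $\epsilon_t=\sigma_te_t$, with the signs $(\sigma_t)$ independent of the process $(X_t,e_t)$. The cross terms then vanish, and
$$\mathbb E\int\hat f_n^2\ \ge\ \frac{\omega^2}\tau\sum_{t=1}^n\mathbb E\big[e_t^2/N_{A_t}^2\big]. \tag{A.3}$$

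**The term $1/m$.** Take i.i.d. covariates and $e_t=1$. Since $\mathbb EN_{A_t}\le2m$, Jensen's inequality bounds (A.3) below by $\omega^2/(4m)$.

**The terms $n^{-s}$ and $mn^{-s}$.** Here a large error freezes the design. Set $X_t=V'_{u(t)}$ if $t$ is covered and $X_t=V_t$ otherwise. Let $e_t=\psi(L_t)$ for a function $\psi$ with $\psi(0)=0$.

In both versions of the construction, $X_t$ is uniform and independent of $\epsilon_t$. The one-sided process is causal, since $(X_v)_{v\le t}$ and $(\epsilon_v)_{v<t}$ are functions of $V_t$ and $(\xi_v)_{v<t}$.

Fix $t\in(0,n]$. Let $F_t$ be the event that $t$ is uncovered and that no $u\ne t$ with $L_u\ge n$ covers a time in $(0,n]$. It depends only on $(L_u)_{u\ne t}$, and $\mathbb P(F_t)\ge1/2$ by (A.1). On $F_t\cap\{L_t\ge n\}$ we have $X_t=V_t$, and no other covariate involves $V_t$.

- In the one-sided case, $t$ leads all times in $(t,n]$, so the other covariates occupy at most $t$ cells. If $t\le\tau/2$, then $N_{A_t}=1$ with conditional probability at least $1/2$.
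- In the two-sided case, all other covariates equal $V'_t$, so the same conclusion holds for every $t$.

By (A.3), the two risks are at least
$$\frac{\omega^2}8\,\mathbb E[\psi(L)^2\mathbf 1_{L\ge n}]\qquad\text{and}\qquad\frac{\omega^2m}4\,\mathbb E[\psi(L)^2\mathbf 1_{L\ge n}]. \tag{A.4}$$
Choose $L\in\{0,n\}$ with $\mathbb P(L=n)=\delta_n$, and $\psi(n)=\delta_n^{-1/q}$. Then H1 and H2 hold, and the expectation in (A.4) is $\delta_n^\theta\gtrsim n^{-s}$.

**Proof of Theorem 5.3.** In the same construction take, for $j\ge1$,
$$\mathbb P(L=j)=\frac{2^{-j}b_{2j}}{10j},\qquad \psi(j)^2\,\mathbb P(L=j)=\frac1{\log(j+2)}-\frac1{\log(j+3)}.$$
Then $\mathbb EL\le1/10$ and $\mathbb E\epsilon_t^2=1/\log3$, and Lemma A.1 gives $\beta_k\le b_k$. The expectation in (A.4) equals $1/\log(n+2)$. ∎

**The terms $n^{-r}$ and $m^{2/q}n^{-r}$.** Let $L\in\{0,2n\}$ with $\mathbb P(L=2n)=\delta_{2n}$, and let $\phi=1/m$. Set $X_t=V'_{u(t)}$ if $t$ is covered and $\eta_t=0$, and $X_t=V_t$ otherwise.

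By (A.2), $\mathbb P(F)\gtrsim n^{-r}$. Given $F$ and $\eta_t=1$, the probability that $N_{A_t}=1$ is at least
$$(1-1/\tau)(1-\phi/\tau)^{n-1}\ge1/(2e).$$
Taking $e_t=1$ gives an exogenous process, whose risk is $\gtrsim n^{-r}$ by (A.3). Taking $e_t=m^{1/q}\eta_t$ gives risk $\gtrsim m^{2/q}n^{-r}$, with $\epsilon_t$ independent of $X_t$.

**The term $m^{-r}$ in the general class.** Here the design sorts the errors by sign. Let $\ell=\lfloor m\rfloor$ and $L\in\{0,\ell\}$ with $\mathbb P(L=\ell)=\delta_\ell$. If $t$ is uncovered, set $(X_t,\epsilon_t)=(V_t,\sigma_t)$. If $t$ has leader $u$, set $\epsilon_t=\sigma_t\zeta_u$, and set $X_t=V'_u$ or $\tilde V'_u$ according as $\sigma_t=1$ or $-1$. The errors are i.i.d. signs, and $X_t$ is uniform and independent of $\epsilon_t$.

Averaging over the signs $\zeta_u$ shows that the risk is at least $\sum_u\mathbb E\int g_u^2$, where
$$g_u=\sum_{t\in(0,n]:\,u(t)=u}\sigma_t\varphi_t.$$
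Fix $u\in[0,n-\ell]$ and let $A$ be the cell of $V'_u$. Consider the following events in turn.

1. The site $u$ leads exactly the times in $(u,u+\ell]$. This has probability at least $\delta_\ell(1-2\ell\delta_\ell)\ge\delta_\ell/2$.
2. At least $\ell/2$ of these times have $\sigma_t=1$. This has conditional probability at least $1/2$.
3. At most $2m$ of the other covariates lie in $A$. They are independent of $V'_u$, so this has conditional probability at least $1/2$ by Markov's inequality.

On their intersection, $N_A\le\ell+2m\le5\ell$. Let $x\in A$ have the same first binary digit as $V'_u$ in every coordinate. Such points have volume at least $2^{-d}/\tau$. Since $D\ge1$, no grid puts $x$ and $\tilde V'_u$ in the same cell, so $g_u(x)\ge\omega/10$. Summing over $u$ gives risk $\gtrsim n\delta_\ell/\tau\gtrsim m^{-r}$.

**The terms $m^{-r}$ and $m^{1-s}$ for deep trees.** Here a small region is visited mostly in long bursts. We may assume that $m$ exceeds a large constant, since otherwise the bound $1/m$ suffices.

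The condition $\tau\ge\tau^*$ means that $\tau m^{-r}\ge1$. Let $B$ be a union of $b=\lceil\tau m^{-r}\rceil$ cells. Its volume $\gamma$ lies in $[m^{-r},2m^{-r}]$. Put $\ell=\lfloor(c_0/4)^{1/r}m\rfloor$ and $\phi=\gamma/m$, and define $\delta$ by
$$(1-\phi)(1-\delta)^\ell=1-\gamma.$$
Since $\gamma\le1/2$, we have $\delta\ell\le2\gamma$, and hence $\delta\le\delta_\ell$. Let $L\in\{0,\ell\}$ with $\mathbb P(L=\ell)=\delta$.

Take $V_u,V'_u$ uniform on $B$, and add $V''_u$ uniform on its complement. Set $X_t=V_t$ if $\eta_t=1$. If $\eta_t=0$, set $X_t=V'_{u(t)}$ when $t$ is covered and $X_t=V''_t$ otherwise. Then $\mathbb P(X_t\in B)=\gamma$, so $X_t$ is uniform on the cube.

Given $\eta_t=1$, the probability that $N_{A_t}=1$ is at least $(1-\phi/b)^{n-1}(1-\delta/b)^{2n}$. This is bounded below, because $\phi/b=1/n$ and $\delta/b\le2/(\tau\ell)=O(1/n)$.

By (A.3), the exogenous process with $e_t=1$ has risk $\gtrsim m\phi\ge m^{-r}$. With $e_t=\phi^{-1/q}\eta_t$, the process is in the general class by symmetry of the signs, and its risk is $\gtrsim m\phi^\theta\ge m^{1-s}$.

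The classes are nested, so all the lower bounds follow. ∎

### A.3. Upper bounds in Theorem 5.1

Fix a grid and put $\mathcal V=\tau^{-1}\sum_A\mathbb E\bar\epsilon_A^2$. Since $\sum_A\bar\epsilon_A^2\le\sum_t\epsilon_t^2$, we always have $\mathcal V\le m$, so we may assume that $n$ is large. Let
$$\Lambda=\lceil\log^2n\rceil,\qquad h=\lfloor n/4\rfloor,\qquad \ell_0=\lfloor h/(2\Lambda)\rfloor.$$
Call $A$ *poor on $J$* if $N_A(J)<\ell_0/(4\tau)$. Split $\mathcal V=\mathcal V_{\rm poor}+\mathcal V_{\rm rich}$ according to whether $A$ is poor on $(0,n]$. Rich cells have $N_A\gtrsim m$. Lemma B.2 gives
$$\pi:=\frac1\tau\sum_A\mathbb P(A\text{ is poor on }(0,h])\lesssim\begin{cases}m^{-r}&\text{for every }\tau,\\ n^{-r}&\text{for shallow trees.}\end{cases} \tag{A.5}$$

If $A$ is the cell containing $x$, then
$$|\hat f_{n,K}(x)-f(x)|\le\sum_{j\in\mathcal S}2^{-K_j}+\mathbf 1_{N_A=0}+|\bar\epsilon_A|.$$
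As in [12], we average the first term over $K$ before squaring. The risk is therefore at most $3S^2\tau^{-\kappa}+3\max(\pi+\mathcal V)$, the maximum being over grids. In every case $\pi\lesssim\Delta$, so it remains to bound $\mathcal V$.

**Exogenous class.** Conditioning on the covariates gives $\mathcal V\lesssim1/m+\pi$.

**Causal class.** Let $\mathcal G_t=\sigma\big((X_v)_{v\le t+1},(\epsilon_v)_{v\le t}\big)$. The summands of $T_A$ are martingale differences, so $\mathbb ET_A^2\le m$ and $\mathcal V_{\rm rich}\lesssim1/m$.

For $v<t$ put $w_{v,t}=1/N_{A_t}((v,t])$, which is $\mathcal G_{t-1}$-measurable. For fixed $v$, the sum of $w_{v,t}$ over the visits $t\in(v,v+n]$ to a given cell is at most $H=1+\log n$. By Jensen's inequality,
$$\mathcal V_{\rm poor}\le\frac1\tau\,\mathbb E\sum_{t=1}^nw_{0,t}\,\epsilon_t^2\,\mathbf 1\{A_t\text{ is poor on }(0,n]\}.$$

*Step 1: late observations.* For $t>h$, bound the indicator by that of being poor on $(0,h]$, which is $\mathcal G_{t-1}$-measurable. These terms contribute at most $H\pi$.

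*Step 2: averaging over the start of the sample.* By stationarity, the contribution of $t\le h$ is unchanged if time is shifted by $v\in[0,h)$. Every shifted sample $(v,v+n]$ contains $J=(3h,4h]$. Averaging over $v$ bounds this contribution by
$$\mathbb E\sum_{t=1}^{2h}z_t\epsilon_t^2\,\mathbf 1\{A_t\text{ is poor on }J\},\qquad z_t=\frac1{\tau h}\sum_{v=0}^{t-1}w_{v,t}. \tag{A.6}$$
The $z_t$ are predictable, and their sum over the visits to any one cell is at most $2H/\tau$.

By Lemma B.1, the observations in $J$ have a copy that is independent of $(W_t)_{1\le t\le2h}$ and agrees with them outside an event $U$ with $\mathbb P(U)\le h^{-r}$. With this copy in place of the original, (A.6) is at most $2H\pi$. It remains to bound $\mathbb E[\mathbf 1_U\sum_tz_t\epsilon_t^2]$.

*Step 3: moments of the weights.* Put $\nu=q/2$. Let $t_1<t_2<\cdots$ be the visits to $A$ in $(0,2h]$, let $t_0=0$, and let $g_{A,i}=t_i-t_{i-1}$. Then
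$$\tau h\,z_{t_i}=\sum_{j\le i}\frac{g_{A,j}}{i-j+1}.$$
Young's convolution inequality gives
$$\sum_tz_t^\nu\le\Big(\frac H{\tau h}\Big)^\nu\sum_{A,i}g_{A,i}^\nu.$$
A gap of length $g$ contains $(g-\ell)_+$ intervals of length $\ell$ with no visit to $A$. By Lemma B.2(i),
$$\mathbb E\sum_{A,i}(g_{A,i}-\ell)_+\lesssim n\tau(\tau/\ell)^r.$$
Moreover $\sum_{A,i}g_{A,i}\le n\tau$. For $g\le n$ we have
$$g^\nu\le(2\tau)^{\nu-1}g+2\sum_\ell(4\ell)^{\nu-1}(g-\ell)_+,$$
where $\ell$ ranges over $\tau,2\tau,4\tau,\dots$ up to $n$. Indeed, if $g>2\tau$, it suffices to keep the term with $2\ell<g\le4\ell$. It follows that
$$\mathbb E\sum_{A,i}g_{A,i}^\nu\lesssim n\tau^\nu\max(1,n^{\nu-1-r}),\qquad\text{and so}\qquad\mathbb E\sum_tz_t^\nu\lesssim\max(n^{1-\nu},n^{-r}).$$

*Step 4: conclusion.* Apply Lemma B.4 to $Z_t=z_t\epsilon_t^2$, with $M_1=2H$ and $\delta=h^{-r}$. Since $1/\nu=1-\theta$,
$$\mathbb E\Big[\mathbf 1_U\sum_tZ_t\Big]\lesssim n^{-r}+n^{-r\theta}\max(n^{-\theta},n^{-r(1-\theta)})\lesssim n^{-r}+n^{-s}.$$
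Hence $\mathcal V\lesssim1/m+\pi+n^{-r}+n^{-s}$, which gives both causal entries.

**General class, poor cells.** We have $\sum_A|\bar\epsilon_A|^q\le\sum_t|\epsilon_t|^q$. Hölder's inequality and (A.5) therefore give, for every $\tau$,
$$\mathcal V_{\rm poor}\le\pi^\theta m^{2/q}\lesssim m^{1-s}.$$

For shallow trees, let $U$ be the event that some cell is poor on $(0,n]$. By Lemma B.2(iii), $\mathbb P(U)\le\delta$ for some $\delta\le1$ with $\delta\approx n^{-r}$. Put $Z_t=\epsilon_t^2\mathbf 1\{|\epsilon_t|^q>m\}$. Then $\mathbb EZ_t\le m^{2/q-1}$ and
$$\sum_A\bar\epsilon_A^2\le\tau m^{2/q}+\sum_tZ_t.$$
Lemma B.4, with $M_1=\tau m^{2/q}$ and $M_2=n$, yields
$$\mathcal V_{\rm poor}\lesssim m^{2/q}n^{-r}+\tau^{-1}n^{-r\theta}n^{2/q}=m^{2/q}n^{-r}+mn^{-s}.$$

**General class, rich cells.** If $r\ge1$, Lemma B.3 gives $\mathcal V_{\rm rich}\lesssim n/(\tau m^2)=1/m$. If $m<\Lambda$, then $\mathcal V\le m\lesssim1/m$. We may thus assume $r<1$ and $m\ge\Lambda$.

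Apply the block coupling of Appendix B to $(0,n]$, so that the block length is $a=\lfloor m/\Lambda\rfloor$. Let $\Omega$ be the event that $N_A^*\le2m$ for all $A$. By (B.1), $\mathbb P(\Omega^c)\lesssim n^{-1-r}$. By Hölder's inequality, $\Omega^c$ contributes at most $m\,\mathbb P(\Omega^c)^\theta\lesssim mn^{-s}$ to $\mathcal V$.

The sums $T_A$ and $T_A^*$ differ only through times in $\mathcal U$. On $\Omega$, the Cauchy–Schwarz inequality gives, for every rich cell,
$$\bar\epsilon_A^2\lesssim\frac{(T_A^*)^2}{m^2}+\frac1m\sum_{t\in\mathcal U}\Big(\epsilon_t^2\mathbf 1_A(X_t)+(\epsilon_t^*)^2\mathbf 1_A(X_t^*)\Big).$$
The starred block sums of a given parity are independent and centred. Hence Lemma B.3 gives $\sum_A\mathbb E(T_A^*)^2\lesssim na^{1-r}$.

Next apply Lemma B.4 to the squared errors of each block and of its copy, with $M_1=M_2=a$ and $\delta=a^{-r}$. This gives
$$\mathbb E\sum_{t\in\mathcal U}\big(\epsilon_t^2+(\epsilon_t^*)^2\big)\lesssim n(a^{-r}+a^{-s}).$$
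Altogether,
$$\mathcal V_{\rm rich}\lesssim m^{-r}+m^{-s}+mn^{-s}.$$
Each term is at most $m^{1-s}$, which proves the deep entry.

For shallow trees we must absorb $m^{-s}$. If $s\ge r$, it is at most $m^{-r}$. If $s<r$, then $\tau\le m^r\le m$ and $s<1$, so $m^{-s}=\tau^sn^{-s}\le mn^{-s}$. ∎

### A.4. Proof of Corollary 5.2

*Parts 1 and 2.* Let $S\ge2$, so that $\kappa<1$. If $r\ge1$, the exogenous $\Delta$ is at most $1/m$, and balancing the first two terms gives $n^{-\rho}$. If $r<1$, balancing $\tau^{-\kappa}$ and $m^{-r}$ gives $\tau=n^{r/(\kappa+r)}\ge\tau^*$ and the stated rate. Any $\tau<\tau^*$ has a larger value of $\tau^{-\kappa}$.

Let $S=1$, so that $\kappa=2$. The shallow column gives the lower bound $n^{-2/3}+n^{-r}$ for every $\tau$. A shallow $\tau\approx\min(n^{1/3},\tau^*)$ attains it, since $2r/(1+r)\ge\min(r,1)$.

In both cases the causal class adds the term $n^{-s}$, which does not depend on $\tau$.

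*Part 3.* At the largest shallow $\tau$ we have $m\approx n^{1/(1+r)}$. The stated condition says exactly that $mn^{-s}$ and $m^{2/q}n^{-r}$ decay polynomially there, and the other terms always do. If the condition fails, one of these two terms is at least $1$ for all $\tau\le\tau^*$. In that case $s\le1$ as well, so $m^{1-s}\ge1$ for deep trees.

*Part 4.* For every $\tau$, $R_{\rm gen}\gtrsim1/m+mn^{-s}$. The assumptions give $s<1<r$ and make $m\approx n^{s/2}$ a shallow choice. At this choice all the other terms are $\lesssim n^{-s/2}$. Both claims follow. ∎

## Appendix B. Tools for the upper bounds

We assume H1 and H2 and keep the notation of Appendix A.3. We use the blocking technique of [16] in its coupling form.

**Lemma B.1** (Berbee [2]; see [15] for the iterated form). *Let $B_1,B_2,\dots$ be successive finite intervals at mutual distance at least $a$. On an enlarged probability space there are independent vectors $W^*_{B_j}$, distributed as $W_{B_j}=(W_t)_{t\in B_j}$, such that $W^*_{B_1}=W_{B_1}$ and $\mathbb P(W^*_{B_j}\ne W_{B_j})\le\beta_a$.*

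Let $J$ be an interval with $\mu=|J|/\tau\ge\Lambda$. Its *block coupling* is defined as follows. Cut $J$ into blocks of length $a=\lfloor\mu/\Lambda\rfloor$, the last possibly shorter. Apply Lemma B.1 separately to the odd and to the even blocks.

Stars denote quantities computed from the copies, and $\mathcal U$ is the union of the blocks that differ from their copies. Thus $\mathbb E|\mathcal U|\le|J|\beta_a$. For each parity, the starred block counts in a cell are independent, lie in $[0,a]$ and have total variance at most $a\mu$. Bernstein's inequality gives
$$\mathbb P\big(|N_A^*(J)-\mu|>\mu/2\big)\le4e^{-\Lambda/35}. \tag{B.1}$$

**Lemma B.2.**

(i) *If $|J|=\ell\le n$, then $\tau^{-1}\sum_A\mathbb P\big(N_A(J)<\ell/(4\tau)\big)\le C(\Lambda\tau/\ell)^r$, where $C$ depends only on $r$.*

(ii) *$\pi\lesssim m^{-r}$.*

(iii) *For shallow trees, $\mathbb P(\text{some cell is poor on }(0,h])\lesssim n^{-r}$.*

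*Proof.* Part (i) is trivial if $\mu=\ell/\tau<\Lambda$. Otherwise use the block coupling. A cell with $N_A(J)<\mu/4$ and $N_A^*(J)\ge\mu/2$ contains at least $\mu/4$ starred points with times in $\mathcal U$. There are at most $4|\mathcal U|/\mu$ such cells. The average in (i) is therefore at most $4\beta_a+4e^{-\Lambda/35}$, which proves (i). Part (ii) follows by taking $J=(0,\ell_0]$.

For (iii), choose $\Lambda$ subintervals of $(0,h]$ of length $\ell_0$, at mutual distance at least $\ell_0$. By (i), the probability that some cell is poor on a given subinterval is at most
$$C\tau(\Lambda\tau/\ell_0)^r=O\big(\Lambda^{2r}\tau^{1+r}n^{-r}\big)=O\big((\log n)^{-4}\big).$$
This is at most $1/2$ for large $n$. A cell that is poor on $(0,h]$ is poor on every subinterval. By Lemma B.1, the probability in (iii) is at most $2^{-\Lambda}+\Lambda\beta_{\ell_0}\lesssim n^{-r}$. ∎

**Lemma B.3.** *In the general class, if $|J|=\ell\le n$, then $\sum_A\mathbb ET_A(J)^2\lesssim\ell\max(1,\ell^{1-r})$.*

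*Proof.* Take $J=[0,\ell)$. The sum equals $\sum_{t,v\in J}\mathbb E[\epsilon_t\epsilon_v\mathbf 1\{A_t=A_v\}]$. Pairs with $|t-v|\le1$ contribute at most $3\ell$.

To a pair with $v\ge t+2$, assign the largest power of two $b$ such that $\lfloor v/b\rfloor-\lfloor t/b\rfloor\ge2$. This difference is then $2$ or $3$. The assignment partitions these pairs into products $B\times B'$ of intervals of length at most $b$ and at distance at least $b$. There are at most $4\ell/b$ products for each $b\le\ell$.

For one product, replace $W_{B'}$ by a copy that is independent of $W_B$ and agrees with $W_{B'}$ outside an event $U$ of probability at most $\beta_b$. After this replacement the contribution is zero, because $\mathbb E[\epsilon_t\mathbf 1_A(X_t)]=0$. The original contribution is thus at most $\mathbb E[\mathbf 1_UQ(Q'+Q^*)]$, where $Q,Q',Q^*$ are the sums of absolute errors over $B$, $B'$ and the copy.

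By H2, each of these sums has mean and variance at most $b$. Hence $\mathbb E[\mathbf 1_UQ^2]\le2b^2\beta_b+2b$, and likewise for $Q'$ and $Q^*$. Each product contributes at most $4(b^{2-r}+b)$, and summing over products and over $b$ completes the proof. ∎

**Lemma B.4.** *Let $Z_1,\dots,Z_N\ge0$ be adapted to a filtration $(\mathcal G_t)$, and let $M_1,M_2>0$. Suppose that $\sum_t\mathbb E[Z_t\mid\mathcal G_{t-1}]\le M_1$ almost surely and that $\sum_t\mathbb EZ_t^{q/2}\le M_2$. Then, for $\delta\in(0,1]$ and any event $U$ with $\mathbb P(U)\le\delta$,*
$$\mathbb E\Big[\mathbf 1_U\sum_tZ_t\Big]\le2\delta M_1+\big(2+\log(1/\delta)\big)\,\delta^\theta M_2^{2/q}.$$

*Proof.* Put $b=(M_2/\delta)^{2/q}$, so that $\delta b=\delta^\theta M_2^{2/q}$. The terms with $Z_t>b$ have total expectation at most $b^{1-q/2}M_2=\delta b$.

For the other terms, let $y=\big(\sum_tZ_t\mathbf 1_{Z_t\le b}-2M_1\big)/b$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbb Ee^y\le1$. The inequality $y\le\log(1/\delta)+\delta e^y$ then yields $\mathbb E[\mathbf 1_Uy]\le\delta\log(1/\delta)+\delta$. Adding the two parts proves the lemma. ∎
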